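# The regret frontier of Markov decision processes with irreversible actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the logarithmic regret guarantees that one learning algorithm can achieve simultaneously on a class of finite Markov decision processes, with no communicating assumption and no product structure. In this generality an asymptotically optimal algorithm may not exist, and the right object is a Pareto frontier. With a known horizon and under a mild regularity condition on $c$, regret $c(M)\log T+o(\log T)$ is achievable on all models $M$ of a learnable class if and only if $\int c\,dw\ge K(w)$ for every prior $w$. Here $K(w)$ is the value of a control problem in which the horizon does not appear. Priors without atoms are indispensable: we construct a class whose minimax constant is larger, by a factor at least $4/3$, than what is achievable on each of its countable subclasses. The theory also reaches classes on which every algorithm has linear regret. For every finite family with a common support, the Bayes-optimal total reward is $Tv-K\log T+o(\log T)$.

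## 1. Introduction

A learner is placed in a Markov decision process that it does not know, and some of the doors only open one way. It knows a class $\mathcal M$ containing the true model $M$, plays $T$ steps without resets, and is measured by its **regret**
$$\mathrm{Reg}(T;M)=T g_M(s_0)-\mathbb E_M\sum_{t=1}^T r_M(X_t),$$
where $g_M(s_0)$ is the optimal gain from the initial state and $r_M(X_t)$ is the mean reward of the pair played at time $t$.

Since Lai and Robbins (1985), model dependent theory has followed one pattern. A constant $K(M)$ is attached to each model, every consistent algorithm has regret at least $K(M)\log T$, and one algorithm matches all these bounds at once. The pattern holds for ergodic processes (Agrawal et al., 1989; Burnetas and Katehakis, 1997; Graves and Lai, 1997) and, under regularity conditions, for episodic problems (Dong and Ma, 2022). For communicating processes, the lower bound is due to Boone and Maillard (2025). Boone (2025) matches it on product classes and asks what happens when the communicating assumption is dropped.

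Existing work covers special cases of that question. Fruit et al. (2018) study weakly communicating models, and Plaut et al. (2026) obtain sublinear regret under irreversible dynamics with a mentor. The closest results concern bandits whose arms must be played in a prescribed order (Hu and Wei, 1989; Fuh and Hu, 2000; Chan et al., 2006). There the constant solves a linear program. The optimal strategy of Chan et al. assumes that the first group of arms identifies the model, so that the learner knows which program to solve before doing anything irreversible.

In this paper, we show that the pattern breaks in general and we determine what replaces it.

1. Theorem 4 describes the achievable regret profiles of any learnable $\sigma$-compact class, with unknown supports and possibly unobserved rewards.
2. Sections 4.2 and 4.3 show that this set may have no least element, and that it is not determined by countable subclasses.
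3. Theorem 9 gives the exact logarithmic price of learning for finite families with a common support, whether or not they are learnable.

Unlike that of Boone (2025), our algorithms know the horizon. Section 2.2 explains why they must.

## 2. Preliminaries

**General notations.** We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$ and $a\wedge b=\min(a,b)$, with $0\cdot\infty=0$. A **prior** is a Borel probability measure. Distances are in sup norm.

### 2.1 Markov decision processes without connectivity

Fix finite sets of states $\mathcal S$, state-action pairs $\mathcal X$ and outcomes $\mathcal Y$. The state of a pair $x$ is $s(x)$, every state has a pair, and an outcome $y$ determines the next state $s(y)$. A **model** $M$ consists of outcome laws $q_M(\cdot|x)$ and mean rewards $r_M(x)\in[0,1]$. The learner sees the outcomes. Rewards are **observed** if $r_M(x)$ is the expectation of a fixed function of the outcome, which we assume only where stated. We write $M|_Z$ for the outcome laws on $Z\subseteq\mathcal X$.

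A set $C$ of pairs is **closed** if its possible outcomes lead to its own states. A nonempty, closed, strongly connected set is an **end component**. A **circuit** is an end component $D$ with one pair per state, and $\mu_D^M$ is its stationary distribution. A measure $\mu\in\mathbb R_+^{\mathcal X}$ is **invariant** if its inflow and outflow agree at every state. We use three standard facts.

**(F1)** Every invariant measure is a nonnegative combination of at most $|\mathcal X|$ measures $\mu_D^M$. Indeed, its support is closed and so contains a circuit, which can be subtracted until a coordinate vanishes.

**(F2)** If the outcome probabilities on a circuit are multiplied by factors in $[1-\eta,1+\eta]$, each entry of $\mu_D$ changes by a factor at most $(\frac{1+\eta}{1-\eta})^{|\mathcal S|}$. This follows from the Markov chain tree formula (see O'Cinneide, 1993).

**(F3)** Let $p$ be the least positive outcome probability and let $Z\subseteq\mathcal X$. Until a pair outside $Z$ is played, the pairs lying in no end component within $Z$ are played at most $b=(1+1/p)^{|\mathcal X|}$ times in expectation. Indeed, if such pairs exist, one of them has an outcome after which it is unreachable within $Z$. That pair is played at most $1/p$ times in expectation; remove it and induct.

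The optimal gain $g_M$ satisfies
$$\delta_M(x):=g_M(s(x))-\sum_y q_M(y|x)g_M(s(y))\ge0,$$
and $x$ is **fatal** if $\delta_M(x)>0$. There is also a vector $h_M$ such that
$$\Delta_M(x):=g_M(s(x))+h_M(s(x))-r_M(x)-\sum_y q_M(y|x)h_M(s(y))\ge0$$
for all $x$ (Puterman, 1994, Chapter 9). On a circuit $D$, the function $\delta_M$ vanishes and $g_M$ is constant. The **gap** of $D$ is $\Delta_M(D)=\langle\mu_D^M,\Delta_M\rangle=g_M-\langle\mu_D^M,r_M\rangle$, and $D$ is **optimal** if its gap is zero.

### 2.2 Learning algorithms and regret profiles

A **strategy** maps histories to distributions over actions. An **algorithm** is a choice of strategy for each horizon. Summing the definition of $\delta_M$ gives
$$\mathrm{Reg}(T;M)=\mathbb E_M\sum_{t=1}^T\big[(T-t)\delta_M(X_t)+g_M(S_t)-r_M(X_t)\big].\tag{1}$$
The terms after a stopping time add up to the regret of the continuation strategy. Let $\Gamma(T;M)\le\mathrm{Reg}(T;M)$ be (1) without its $\delta_M$ terms. The **pseudo-regret**
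$$\widetilde{\mathrm{Reg}}(T;M)=\mathbb E_M\sum_{t=1}^T\big[(T-t)\delta_M(X_t)+\Delta_M(X_t)\big]$$
has nonnegative terms, and differs from the regret by at most the span of $h_M$.

**Definition 1 (Achievable profile).** An algorithm is **consistent** on $\mathcal M$ if $\mathrm{Reg}(T;M)=o(T^\eta)$ for all $M\in\mathcal M$ and $\eta>0$. The class is **learnable** if such an algorithm exists. A profile $c:\mathcal M\to[0,\infty]$ is **achievable** if some consistent algorithm satisfies $\limsup_T\mathrm{Reg}(T;M)/\log T\le c(M)$ for all $M\in\mathcal M$.

An asymptotically optimal algorithm exists exactly when there is a least achievable profile.

Knowledge of the horizon is necessary. Take two models with the same support, in which the initial state must be left, but through different doors. A fixed strategy either never leaves, or takes some door by a fixed time with positive probability under both models. Either way, its regret is linear on one of them.

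### 2.3 Regular classes

The **type** of a model consists of its support, its fatal pairs and its optimal circuits. A class is **regular** if it is compact and the type is locally constant on it. On a regular class, positive outcome probabilities are at least some $p>0$, and $g_M$ and $\mu_D^M$ are continuous in $M$.

The models of a given type form a semialgebraic set, hence a $\sigma$-compact one. So every $\sigma$-compact class is an increasing union of regular classes. This includes all countable, closed, open and semialgebraic classes.

## 3. A framework for the logarithmic scale: plans

### 3.1 Viable pairs

Avoiding fatal pairs is not enough. A harmless move may lead to a region where information needed later is no longer available.

**Definition 2 (Viability).** A pair $x$ is **viable** for a finite class $F$ if
$$\liminf_{T\to\infty}\frac1T\inf\sum_{M\in F}\widetilde{\mathrm{Reg}}(T;M)=0,$$
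where the infimum is over strategies that start at $s(x)$ by playing $x$. For any class $\mathcal B$, let $V(\mathcal B)$ be the set of pairs viable for all its finite subclasses.

Smaller classes have more viable pairs. Since $\mathcal X$ is finite, $V(\mathcal B)=V(F)$ for some finite $F\subseteq\mathcal B$. In a learnable class, $s_0$ has a viable pair. Write $\mathcal B^{x,y}=\{M\in\mathcal B:q_M(y|x)>0\}$.

**Lemma 1.** *Let $\mathcal B$ be a nonempty class.*

1. *A pair of $V(\mathcal B)$ is fatal in no model of $\mathcal B$.*
2. *If $x\in V(\mathcal B)$, then for every $y$ the state $s(y)$ has a pair in $V(\mathcal B^{x,y})$.*
3. *Let $C\subseteq V(\mathcal B)$ be a nonempty closed set on which all models of $\mathcal B$ have the same outcome laws. If $C$ contains every pair of $V(\mathcal B)$ at its states, then it contains a circuit that is optimal in all models of $\mathcal B$.*

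**Proposition 2.** *Let $\mathcal B$ be a compact subset of a regular class $\mathcal R$. There are a constant $B$ and a neighborhood $U$ of $\mathcal B$ in $\mathcal R$, containing only types of $\mathcal B$, with the following property. For all $x\in V(\mathcal B)$ and $T\ge2$, some strategy starting with $x$ has $\mathrm{Reg}(t;M)\le B\log T$ for all $t\le T$ and $M\in U$.*

Both are proved in Appendix A. The recursion behind Proposition 2 adapts the analysis of limit-sure winning in finitely many environments (Raskin and Sankur, 2014; Chatterjee et al., 2025).

### 3.2 Plans and the constant $K(w)$

Fix a regular class $\mathcal R$. For $M\in\mathcal R$, $\nu\in\mathbb R_+^{\mathcal X}$ and $O\subseteq\mathcal X\times\mathcal Y$, the **plausible set** at level $a$ is
$$P_a(M,\nu,O)=\Big\{N\in\mathcal R:\ q_N>0\text{ on }O,\quad\sum_x\nu(x)\,\mathrm{KL}\big(q_M(x)\,\|\,q_N(x)\big)\le a\Big\}.$$
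At level one, these are the models not rejected at confidence $1/T$ by the transitions $O$ and by $\nu(x)\log T$ typical samples of each pair.

**Definition 3 (Plan).** A **plan** is a finite decision tree started at $s_0$. It is evaluated under $M$ by keeping track of $\nu$ (initially $0$), $O$ (initially empty) and $P=P_1(M,\nu,O)$. Each node carries one of three moves, in which $D$ is a set with at most one pair per state and with a pair at the current state.

- **Step** $x$, a pair at the current state. It is legal if $x\in V(P)$ and it is free. An outcome $y\sim q_M(x)$ is drawn, $(x,y)$ is added to $O$, and the plan moves to the child $y$, at state $s(y)$.
- **Buy** $(D,a)$, with $a>0$. It is legal if $D$ is a circuit of $M$ and $D\subseteq V(P)$. It costs $a\Delta_M(D)$ and adds $a\mu_D^M$ to $\nu$. The node has one child, at the same state.
- **Commit** to $D$. These nodes are the leaves. The move is legal if $D$ is an optimal circuit of every model of $P$.

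The **cost** is the sum of the purchase costs if all moves are legal, and $+\infty$ otherwise. For a prior $w$ on $\mathcal R$, set
$$K_\lambda(w;\mathcal R)=\inf_{\text{plans}}\int\mathbb E_M[\mathrm{cost}\wedge\lambda]\,dw(M),\qquad K(w;\mathcal R)=\sup_{\lambda<\infty}K_\lambda(w;\mathcal R).$$

We write $K(M;\mathcal R)$ when $w$ is the point mass at $M$. Measurability is checked in Appendix A. Randomizing the plan does not lower the infimum, and a legal move stays legal if $\nu$ or $O$ is enlarged.

Steps let a plan estimate, for free, whatever it can reach. Purchases pay for the much higher confidence that a commitment requires. A plan does not know $M$, so it cannot adapt a purchase or an irreversible move to parts of the model that it has not yet seen.

### 3.3 The communicating case

**Proposition 3.** *Let $\mathcal R$ be a regular class of communicating models with observed rewards. Then $K(w;\mathcal R)=\int K(M;\mathcal R)\,dw$, and*
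$$K(M;\mathcal R)=\inf\Big\{\langle\mu,\Delta_M\rangle:\ \mu\text{ invariant},\ \ \sum_x\mu(x)\mathrm{KL}(q_M(x)\|q_N(x))\ge1\ \ \forall N\in\mathrm{Cnf}(M)\Big\}.$$
*Here $\mathrm{Cnf}(M)$ is the set of $N\in\mathcal R$ with $q_N\gg q_M$ and $g_N>g_M$ that agree with $M$ on its optimal circuits.*

This is the constant of Boone and Maillard (2025).

*Proof.* All pairs are viable. A legal commitment requires $\mathrm{Cnf}(M)$ to be implausible, which proves "$\ge$" in the formula. Conversely, let $\mu$ be feasible. Using steps to walk between circuits, buy $(1+\varepsilon)\mu$, then an amount $\varepsilon$ of every circuit and an amount $A$ of every optimal circuit. As $A\to\infty$, the compact plausible sets decrease to a set of models in which the optimal circuits of $M$ are optimal. Types are locally constant, so committing is legal for large $A$.

For additivity, "$\ge$" is immediate. Plans with rational amounts suffice and are countable. Hence there are finitely many plans whose pointwise best is, on average under $w$, within $\varepsilon$ of $K_\lambda(M;\mathcal R)$. Uniformly random steps identify $M$ in the limit. By martingale convergence, finitely many of them identify the best of these plans with probability $1-\varepsilon$. Walk back to $s_0$ and run that plan, then let $\varepsilon\to0$ and $\lambda\to\infty$. ∎

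## 4. The regret frontier

### 4.1 The main theorem

Call a profile **tame** if $\mathcal M$ is a countable union of compact sets on each of which the profile is lower semicontinuous. Every profile on a countable class is tame, as is every continuous profile on a $\sigma$-compact class.

**Theorem 4 (The frontier).** *Let $\mathcal M$ be learnable and let $c$ be tame. Then $c$ is achievable if and only if*
$$\int c\,dw\ \ge\ K(w;\mathcal R)\quad\text{for every regular }\mathcal R\subseteq\mathcal M\text{ and every prior }w\text{ on }\mathcal R.$$

The theorem combines two bounds, proved in Appendices B and C. In both, $\mathcal R$ is regular and learnable, and $w$ is any prior on it.

**Theorem 5 (Lower bound).** *Every algorithm consistent on $\mathcal R$ satisfies, for all $\lambda$,*
$$\liminf_{T\to\infty}\int\Big(\lambda\wedge\frac{\Gamma(T;M)^+}{\log T}\Big)dw(M)\ \ge\ K_\lambda(w;\mathcal R).$$

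**Theorem 6 (Upper bound).** *For every $\varepsilon>0$, there are a continuous function $f$ with $\int f\,dw\le K(w;\mathcal R)+\varepsilon$ and an algorithm such that, for all large $T$, $\mathrm{Reg}(T;M)\le f(M)\log T$ on all of $\mathcal R$.*

*Proof of Theorem 4.* Necessity follows from Theorem 5 and the reverse Fatou lemma.

For sufficiency, take regular classes $\mathcal R_k\uparrow\mathcal M$ on which $c$ is lower semicontinuous. Let $\mathcal F$ be the set of continuous $f$ on $\mathcal R_k$ such that some algorithm has regret at most $f\log T$ on $\mathcal R_k$ for all large $T$. This set is convex, because algorithms can be mixed.

By Theorem 6, the sets $\{w:\int(f-c)\,dw<1/k\}$, for $f\in\mathcal F$, cover the weakly compact set of priors on $\mathcal R_k$. They are open, so finitely many functions $f_1,\dots,f_j$ suffice. The convex hull of the vectors $(f_i(M)-c(M))_{i\le j}$, over models with $c(M)<\infty$, therefore misses $[1/k,\infty)^j$. A separating hyperplane yields a convex combination $f^{(k)}\in\mathcal F$ with $f^{(k)}\le c+1/k$.

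Choose increasing horizons $T_k$ beyond which the bound $f^{(k)}$ holds and $\log T\ge\max f^{(k)}$. Use the $k$-th algorithm when $T_k\le T<T_{k+1}$. For each $M$, the regret is eventually at most $\big((c(M)+1/k)\wedge\log T\big)\log T$. ∎

Applying the theorem to profiles that are infinite except at $M$ shows that $\sup_{\mathcal R\ni M}K(M;\mathcal R)$ is the best coefficient at the single model $M$. For constant profiles, Theorem 5 and the construction of $f^{(k)}$ give the following.

**Corollary 7 (Minimax constant).** *On a regular learnable class $\mathcal R$, the minimax regret is $(\sup_wK(w;\mathcal R)+o(1))\log T$.*

### 4.2 Asymptotically optimal algorithms need not exist

Let the initial state have two doors. Door $j$ leads to an absorbing state with two Bernoulli arms: a reference arm of mean $1/2$ and a test arm of mean $\theta_j$. Consider three models,
$$M_1:\ \theta=(\tfrac14,\tfrac12),\qquad M_2:\ \theta=(\tfrac12,\tfrac14),\qquad M^\dagger:\ \theta=(\tfrac34,\tfrac34).$$
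All pairs are viable. Under $M_i$ and behind door $i$, no commitment is legal while $M^\dagger$ is plausible. Removing it costs
$$\kappa=\frac{1/4}{\mathrm{kl}(1/4,3/4)}=\frac1{2\log3}.$$
In every other case the test arm is optimal, so information is free. Hence $K(w)=\kappa\min(w(M_1),w(M_2))$, and $c$ is achievable if and only if
$$c(M_1)+c(M_2)\ge\kappa.$$
Each model taken alone admits regret $o(\log T)$, yet no consistent algorithm achieves this on both $M_1$ and $M_2$.

### 4.3 Countable subclasses do not determine the frontier

Lower bounds are usually proved by comparing finitely many models. Without the communicating assumption, this cannot give the right constant in general.

**Proposition 8.** *There is a regular learnable class with observed rewards on which no constant profile below $\kappa/3$ is achievable, although the constant $\kappa/4$ is achievable on each of its countable subclasses.*

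*Proof.* Let $\rho_1,\rho_2,\rho_3$ freely generate a subgroup of $SO(3)$. Let $\varphi$ be an injective affine map from $SO(3)$ into the interior of a simplex.

The model $M_{z,i}$, for $z\in SO(3)$ and $i\in\{1,2,3\}$, first sends the learner to one of two lobbies, with equal probabilities. Waiting there gives reward zero and a signal, whose law is $\varphi(z)$ in lobby 1 and $\varphi(\rho_iz)$ in lobby 2. Each lobby has three doors as in Section 4.2, with $\theta_i=1/4$ and $\theta_j=1/2$ for $j\ne i$. Each $M_{z,i}$ has a twin with the same signals and all $\theta_j=3/4$. The class is regular and all pairs are viable. As before, the price is $\kappa$ when door $i$ is taken under $M_{z,i}$, and zero otherwise.

Draw $z$ from the Haar measure and $i$ uniformly. The signal law in either lobby is then independent of $i$, so every plan takes door $i$ with probability $1/3$ when it takes a door. Committing in a lobby is illegal. Thus $K(w)\ge\kappa/3$.

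Now view $M_{z,i}$ as an edge with label $i$ between the vertices $(1,z)$ and $(2,\rho_iz)$. Each vertex has one edge of each label, and freeness makes the graph a forest. Given a countable subclass, choose a root in each tree that it meets. For any prior on this subclass, finitely many steps identify the observed vertex with probability arbitrarily close to one. Pick at random one of two edges that lead from this vertex away from the root, and take the door with its label.

The true edge can only be picked from its endpoint nearer to the root. That endpoint is observed with probability $1/2$, and it picks the edge with probability at most $1/2$. So $K(w)\le\kappa/4$, and Theorem 4 concludes. ∎

Similar uses of free group actions appear in the Banach–Tarski paradox and, for Bayesian games, in Simon (2003).

## 5. An algorithm that executes plans

The algorithm behind Theorem 6 follows a plan under the protection of a confidence set, and falls back on Proposition 2 if something goes wrong. This architecture goes back to Lattimore and Szepesvári (2017) and Dong and Ma (2022). The additional difficulty is that a fallback must still exist, at a controlled price, after irreversible moves.

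A state is **$B$-safe** for $\mathcal B$ if, for each $T\ge2$, some strategy started there has $\mathrm{Reg}(t;M)\le B\log T$ for all $t\le T$ and $M\in\mathcal B$. A pair $x$ is **$B$-safe** for $\mathcal B$ if it is fatal in no model of $\mathcal B$, its state is $B$-safe for $\mathcal B$, and each $s(y)$ is $B$-safe for $\mathcal B^{x,y}$.

The parameters, chosen in Appendix C, are a plan, a scale $L=O(\log T)$, constants $B_0\le\dots\le B_{|\mathcal X|}=\bar B$, a radius $\rho$, and a compact set $G_Z$ of outcome laws for each $Z\subseteq\mathcal X$. Let $\tau=O(L)$ bound the time spent executing the plan. With $n_u$ and $\hat q_u$ the visit counts and empirical laws at time $u$, the confidence set is
$$\mathcal B_t=\Big\{N\in\mathcal R:\ \sum_xn_u(x)\mathrm{KL}(\hat q_u(x)\|q_N(x))\le\beta\ \ \forall u\le t\Big\},$$
where $\beta=\log T+(|\mathcal X||\mathcal Y|+1)\log(\tau+1)$.

**Algorithm 1.** Traverse the plan as follows.

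1. At *step $x$*, halt unless $x$ is $\bar B$-safe for $\mathcal B_t$. Play $x$ and follow the outcome.
2. At *buy $(D,a)$*, halt unless all pairs of $D$ are $\bar B$-safe for $\mathcal B_t$. Play $D$ for $\lceil aL\rceil$ steps, then until the starting state is reached again. Halt if the walk leaves the states of $D$ or if the return takes more than $\sqrt L$ steps.
3. After a purchase, let $Z$ be the union of the sets bought so far. Halt unless the empirical laws on $Z$ are within $\rho$ of $G_Z$.
4. At *commit to $D$*, halt unless $D$ is an optimal circuit of every model of $\mathcal B_t$. Play $D$ until the end.

To **halt**, take the least $B_k$ for which the current state is $B_k$-safe for $\mathcal B_t$, and run a strategy witnessing it.

Line 3 is needed for priors without atoms. The price of a fallback need not be bounded over $\mathcal R$, and this line stops on atypical models while the price is still low.

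## 6. Classes that are not learnable

When the learner must gamble, all algorithms have linear regret and Definition 1 is empty. The price of learning is then the second-order term of the best attainable reward.

**Theorem 9.** *Let $F$ be a finite family of models with observed rewards and a common support, and let $w$ be a positive prior on it. Let $V_T$ be the largest expected total reward over $T$ steps when $M\sim w$. Then there are $v\in[0,1]$ and $K\in[0,\infty)$ such that*
$$V_T=Tv-K\log T+o(\log T).$$
*Here $v$ is given by the Bellman equation (4), and $K=\lim_kK(w;F_k)$ for the finite learnable classes $F_k$ constructed in Appendix D.*

The proof compares the learner with one who is told the outcome laws of each end component on entering it. The shortfall is the regret in an auxiliary class with unobserved rewards, to which Theorems 5 and 6 apply.

## 7. Open directions and future research

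The constant $K(w)$ has no closed form in general, and Algorithm 1 is not efficient. Finding classes with a tractable frontier is a natural next step. Sufficiency in Theorem 4 is proved only for tame profiles. Finally, we do not know whether the expansion of Theorem 9 holds without a common support, or what replaces it for continuous priors.

## Appendix A. Viability and plausible sets

By Definition 2, if $x\notin V(F)$, there is $c>0$ such that every strategy starting with $x$ satisfies
$$\sum_{M\in F}\widetilde{\mathrm{Reg}}(T;M)\ge cT\quad\text{for all large }T.\tag{2}$$

### A.1 Proof of Lemma 1

(1) Playing $x$ first contributes $(T-1)\delta_M(x)$ to the pseudo-regret.

(2) Take a finite $F\subseteq\mathcal B^{x,y}$ with $V(F)=V(\mathcal B^{x,y})$. Every model of $F$ gives $y$ positive probability. If $s(y)$ had no pair in $V(F)$, then (2), applied after the outcome $y$, would contradict $x\in V(F)$.

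(3) Take a finite $F\subseteq\mathcal B$ that contains all types of $\mathcal B$ and has $V(F)=V(\mathcal B)$. Along a sequence of horizons, take strategies starting in $C$ with pseudo-regret $o(T)$ on $F$. Let $\sigma$ be the first time a pair outside $C$ is played. The history up to $\sigma$ has the same law in all models of $F$, and $X_\sigma\notin V(F)$. By (2), $\Pr(\sigma\le T/2)\to0$.

The expected visit counts before $\sigma\wedge T/2$, divided by $T/2$, therefore have a limit point $\mu$. It is an invariant probability on $C$ with $\langle\mu,\Delta_M\rangle=0$ for all $M\in F$. Any circuit in its decomposition (F1) is optimal on $F$, hence on $\mathcal B$. ∎

### A.2 Proof of Proposition 2

The empty class is trivial. Let $Z$ be the set of pairs whose law is the same in all models of $\mathcal B$, and $O$ the set of transitions possible in all of them. We use downward induction on $|Z|+|O|$. The claim thus holds for the compact classes $\mathcal B^{x,y}$ with $(x,y)\notin O$, and $\{M\in\mathcal B:q_M(x)=q\}$ with $x\notin Z$. Call their neighborhoods $U^{x,y}$ and $U^{x,q}$.

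**STEP 1: The neighborhood.** By compactness, for each $x\notin Z$ and each law $q$, there is $\rho_{x,q}>0$ such that $U^{x,q}$ contains every $M\in\mathcal R$ within $\rho_{x,q}$ of $\mathcal B$ that has $\|q_M(x)-q\|\le2\rho_{x,q}$. For each $x$, cover the simplex by finitely many balls of center $q$ and radius $\rho_{x,q}$.

Let $U$ be the $\rho$-neighborhood of $\mathcal B$ in $\mathcal R$, with $\rho$ below all these radii. By compactness again, for small $\rho$ the set $U$ contains only types of $\mathcal B$, and $\{M\in U:q_M(y|x)>0\}\subseteq U^{x,y}$ for all $(x,y)\notin O$.

**STEP 2: The strategy.** Let $n=\lceil\rho^{-2}\log T\rceil$. Play the prescribed pair, then play uniformly among the pairs of $V(\mathcal B)$ at the current state. After each step, apply the first rule below whose condition holds.

1. If a transition $(x,y)\notin O$ was seen, switch to the strategy of $\mathcal B^{x,y}$.
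2. If a pair $x\notin Z$ has been played $n$ times, take a ball containing its empirical law. Switch to the strategy attached to its center.
3. If the current state lies on a circuit that is optimal in all of $\mathcal B$, play that circuit forever.

By Lemma 1(2) and monotonicity of $V$, the required viable pairs always exist.

**STEP 3: Its regret.** Let $M\in U$. Before a rule applies, no fatal pair is played. Consider the states reachable from the current one through pairs of $V(\mathcal B)\cap Z$. Either one of them has a pair in $V(\mathcal B)\setminus Z$, or Lemma 1(3) provides a reachable circuit as in rule 3. So within $|\mathcal S|$ steps, with probability at least $(p/|\mathcal X|)^{|\mathcal S|}$, a rule applies or a pair outside $Z$ is played. The expected time before a rule applies is therefore $O(n)$.

By Hoeffding's inequality, the empirical law in rule 2 is $\rho$-accurate except with probability $O(1/T)$. Outside that event, $M$ lies in the neighborhood attached to the new strategy. Rule 3 has bounded regret, uniformly on $U$. Only finitely many strategies are called, so (1) gives the claim. ∎

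In particular, $V(\mathcal B)\subseteq V(U)$. Along a fixed branch of a plan, the plausible set has a closed graph in $M$ on the open and closed set where the purchased sets are circuits. Legality is thus an open condition on $M$, and $\mathbb E_M[\mathrm{cost}\wedge\lambda]$ is Borel.

### A.3 Uniformity over plausible sets

**Lemma 10 (Finite witnesses).** *Let $M\in\mathcal R$ and $0<a<a'$. There are a finite set $F\subseteq\mathcal R$ and a constant $B$ such that the following holds for all $(\nu,O)$, with $W=F\cap P_{a'}(M,\nu,O)$.*

1. *Every type in $P_a(M,\nu,O)$ occurs in $W$.*
2. *Every $x\in V(W)$ starts a strategy with regret at most $B\log T$ on $P_a(M,\nu,O)$, in the sense of Proposition 2. In particular, $V(W)\subseteq V(P_a(M,\nu,O))$.*

*Proof.* We may fix $O$ and the support $Z$ of $\nu$, as they take finitely many values. Restrict to the compact set of models $N$ with $q_N>0$ on $O$ and $q_N\gg q_M$ on $Z$. On it, $e_\nu(N)=\sum_{x\in Z}\nu(x)\mathrm{KL}(q_M(x)\|q_N(x))$ extends to $\nu\in[0,\infty]^Z$. It is continuous in $\nu$ and jointly lower semicontinuous.

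For each $\nu$, apply Proposition 2 to the compact set $\mathcal B_\nu=\{e_\nu\le a\}$ to get $U_\nu$ and $B_\nu$. Choose a finite $F_\nu\subseteq\mathcal B_\nu$ with the same types and the same viable pairs as $\mathcal B_\nu$. For $\nu'$ near $\nu$, continuity gives $e_{\nu'}<a'$ on $F_\nu$, and lower semicontinuity gives $\mathcal B_{\nu'}\subseteq U_\nu$. Finitely many such neighborhoods cover $[0,\infty]^Z$. Take the union of the corresponding $F_\nu$ and the largest $B_\nu$. ∎

**Lemma 11 (Compact exhaustion).** *Let $\eta\in(0,1)$ and $Z\subseteq\mathcal X$. The set $\{M|_Z:M\in\mathcal R\}$ is an increasing union of compact sets $G_Z^n$ with the following property. Suppose that $M|_Z\in G_Z^n$ and that $\nu$ is supported in $Z$, and write*
$$P=P_1(M,\nu,O),\qquad P'=P_{1-\eta}(M,\nu\wedge n,O).$$
*Then every type in $P'$ occurs in $P$, and every pair of $V(P)$ is viable and $n$-safe for $P'$.*

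*Proof.* For each $M$, apply Lemma 10 with $a=1-2\eta/3$ and $a'=1-\eta/3$ to get $F_M$ and $B_M$. Choose $n(M)\ge B_M$ such that every positive divergence $\mathrm{KL}(q_M(x)\|q_N(x))$ with $N\in F_M$ exceeds $1/n(M)$. Let $G_Z^n$ be the closure of $\{M|_Z:n(M)\le n\}$.

Let $M_j|_Z\to M|_Z$ with $n(M_j)\le n$. The supports on $Z$ eventually coincide, and the finite divergences converge uniformly on $\mathcal R$. For fixed $\nu$ and large $j$, we get
$$F_{M_j}\cap P_{a'}(M_j,\nu\wedge n,O)\subseteq P_{a'}(M_j,\nu,O)\subseteq P,\qquad P'\subseteq P_a(M_j,\nu\wedge n,O).$$
Lemma 10 gives the claim on types. It also shows that $x\in V(P)$ is viable for $P'$, hence not fatal there, and that $s(x)$ is $n$-safe for $P'$. For each outcome $y$, Lemma 1(2) provides a pair of $V(P^{x,y})$ at $s(y)$. The same argument with $O\cup\{(x,y)\}$ shows that $s(y)$ is $n$-safe for $(P')^{x,y}$. ∎

## Appendix B. Proof of Theorem 5

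**Outline.** We turn the strategy for horizon $T$ into a plan. The plan simulates it with free steps and then buys the information that it collected. A change of measure shows that this plan is legal with high probability.

Fix $\alpha\in(0,1/3)$. With $u=\lceil(\log T)^{1/20}\rceil$, set
$$\ell=(1-3\alpha)\log T,\quad\eta=1/u,\quad n=u^3,\quad J=u^4,\quad\theta=\Big(\frac{1+2\eta}{1-2\eta}\Big)^{|\mathcal S|}.$$
Note that $\theta\to1$ and $J^2=o(\log T)$.

**STEP 1: The plan.** A pair becomes *known* after $n$ simulated plays, and $\hat q(x)$ is the empirical law of these $n$ outcomes. A simulated step is *inner* if its pair lies in an end component of $\hat q$ made of known pairs, and *outer* otherwise. A *run* is a maximal interval of inner steps. The simulation st, in the sense that no further simulated step is taken, once a run reaches length $T_1=\lfloor T/(4J+4)\rfloor$.

If $\hat q$ has the correct supports, a run stays in one maximal end component $C$ of the known pairs. Let $m(x,y)$ be its transition counts, and write $m(x)=\sum_ym(x,y)$. When the run ends, and before the next simulated step is played, the plan does the following.

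1. It closes the run into a loop, by adding to $m$ a path in $C$ of length at most $|\mathcal S|$. Call the result $m'$.
2. It takes the stationary measure $\mu_C$ of the uniform policy on $C$ under $\hat q$, scaled to have minimum $2J$. It sets $f(x,y)=m'(x,y)+\mu_C(x)\hat q(y|x)$.
3. The measure $f(x)=\sum_yf(x,y)$ is invariant for the kernel $f(x,y)/f(x)$. The plan decomposes it by (F1), with coefficients $c_D$.
4. For each $D$ with $c_D>0$, it walks uniformly in $C$ until it reaches $D$, and buys $(D,\theta c_D/\ell)$. It then walks back. These walks are hidden from the simulated strategy.

After the run of length $T_1$, the plan walks to the circuit $D^*$ with the largest $c_D$ and commits. It ends with an arbitrary commitment if an instruction is undefined, if a walk exceeds $T$ steps, or if there are more than $J$ outer steps. The result is a finite randomized plan that does not depend on $M$.

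**STEP 2: Concentration.** Fix $M\in\mathcal R$. With probability $1-o(1)$ under $M$, the following statements hold.

- We have $|\hat q-q_M|\le\eta q_M$ on known pairs, by Hoeffding's inequality.
- There are at most $J$ outer steps. Indeed, with the true supports, their expected number is $O(n)$ by (F3).
- In every run, $|m(x,y)-m(x)q_M(y|x)|\le\eta q_M(y|x)(m(x)+J)$. Apply Hoeffding's inequality to the fresh samples from the start of each run. The total failure probability is $O\big(J\sum_{k\ge1}e^{-2\eta^2p^2(k+J)}\big)=o(1)$.
- No walk exceeds $T$ steps.

On this event, the simulation ends before time $T/2$ with a run of length $T_1$. For large $T$, the kernel $f(x,y)/f(x)$ is within a factor $1\pm2\eta$ of $q_M$. By (F2), the measure $\mu$ bought after a run has support $C$ and satisfies
$$m\le f\le\ell\mu\le\theta^2f\le\theta^2(m+O(J)).\tag{3}$$

**STEP 3: Change of measure.** Let $F$ be given by Lemma 10 with $a=1$ and $a'=1+\alpha$. Let $\Lambda_t(N)$ be the log-likelihood ratio of $M$ to $N$ on the simulated history before time $t$, and set
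$$W_t=\{N\in F:\Lambda_t(N)\le(1-\alpha)\log T\}.$$
With probability $1-o(1)$, two further statements hold.

*(a) We have $X_t\in V(W_t)$ for all $t\le T/2$.* Fix $W\subseteq F$ and $x\notin V(W)$, and let $\sigma$ be the first time at which $W_t=W$ and $X_t=x$. Each history at $\sigma$ is at least $T^{\alpha-1}$ times as likely under every $N\in W$ as under $M$. By (2),
$$\sum_{N\in W}\widetilde{\mathrm{Reg}}(T;N)\ge T^{\alpha-1}\,\Pr{}_M(\sigma\le T/2)\,cT/2.$$
Consistency forces this probability to vanish.

*(b) If $N\in W_t$ and $x$ was played at least $T^{1-\alpha/2}$ times before $t$, then $\Delta_N(x)=0$.* Change measure at the first violation for $(N,x)$ and use Markov's inequality. The probability of a violation is at most
$$T^{1-\alpha}\,\frac{\widetilde{\mathrm{Reg}}(T;N)}{\Delta_N(x)\,T^{1-\alpha/2}}=o(1).$$

**STEP 4: Legality.** Work on all these events. Let $t$ be an outer step or the end of the simulation, so that every earlier run has been bought. Let $N\in F\cap P_{1+\alpha}(M,\nu,O)$.

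Outer steps contribute at most $J\log(1/p)$ to $\Lambda_t(N)$. In a run, a pair with $q_N(x)=q_M(x)$ contributes zero. Any other pair contributes at most
$$m(x)\mathrm{KL}(q_M(x)\|q_N(x))+\eta(m(x)+J)\log(1/p).$$
Positive divergences are bounded below on the finite set $F$. So (3) gives, for large $T$,
$$\Lambda_t(N)\le(1+o(1))(1+\alpha)\ell+O(J^2)\le(1-\alpha)\log T.$$
Thus $F\cap P_{1+\alpha}(M,\nu,O)\subseteq W_t$. By (a) and Lemma 10, every outer step is legal. All other steps and purchases use pairs already played at outer steps, and the purchased sets are circuits of $M$. They are therefore legal too.

Finally, $c_{D^*}\ge T_1/|\mathcal X|$. So each pair of $D^*$ was played at least $T^{1-\alpha/2}$ times, and $\nu\to\infty$ on $D^*$. For large $T$, every $N\in F\cap P_{1+\alpha}(M,\nu,O)$ must then agree with $M$ on $D^*$. Hence $D^*$ is a circuit of $N$, and it is optimal by (b). By Lemma 10(1), the commitment is legal.

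**STEP 5: Cost.** By (3), on the good events the cost is at most $\theta^2\big(\sum_t\Delta_M(X_t)+O(J^2)\big)/\ell$. Also, $\mathbb E_M\sum_t\Delta_M(X_t)=\Gamma(T;M)+O(1)$. Thus, for each $M$,
$$\mathbb E_M[\mathrm{cost}\wedge\lambda]\le\frac1{1-3\alpha}\Big(\lambda\wedge\frac{\Gamma(T;M)^+}{\log T}\Big)+o(1).$$
Integrate by bounded convergence and let $\alpha\to0$. ∎

## Appendix C. Proof of Theorem 6

Write $K=K(w;\mathcal R)$, which is finite by Proposition 2 and Theorem 5. Fix $\eta\in(0,1/2)$ and use the sets of Lemma 11.

**STEP 1: Constants.** We choose them in the following order.

1. Take $B_0\ge1$ such that $G_\emptyset^{B_0}$ is nonempty.
2. For $k=1,\dots,|\mathcal X|$, take $B_k\ge B_{k-1}$ so large that, for $|Z|=k$, the set $G_Z=G_Z^{B_k}$ satisfies $w(M|_Z\notin G_Z)\le\eta2^{-|\mathcal X|}/B_{k-1}$.
3. Take $\rho$ small and $A$ large so that $w(E)\le\eta/\bar B$. Here $E$ is the set of $M$ such that $M|_{\mathcal X}\notin G_{\mathcal X}^A$, or $0<\mathrm{dist}(M|_Z,G_Z)\le2\rho$ for some $Z$.
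4. Let $\underline\mu>0$ be a lower bound for the positive entries of all $\mu_D^M$. Set $\bar A=2^{|\mathcal X|}A/\underline\mu$ and $\lambda=\bar A+\bar B$.

**STEP 2: Trimming the plan.** Take a plan with $\int\mathbb E_M[\mathrm{cost}\wedge\lambda]\,dw\le K+\eta$. Below, "cost" and "illegal" refer to this original plan.

Along each branch, cut the purchases of a set $D$ once their total reaches $A/\underline\mu$, and delete empty purchases. Then divide all amounts by $1-\eta$. The total amount on a branch is now at most $\bar A/(1-\eta)$. Where the original plan had accumulated $\nu$, the trimmed plan has accumulated at least $(\nu\wedge A)/(1-\eta)$. By Lemma 11, legal branches remain legal when $M\notin E$.

Run Algorithm 1 on the trimmed plan, with $L=\log T/(1-2\eta)$.

**STEP 3: A bound for every model.** The current state is always $\bar B$-safe for $\mathcal B_t$. This holds initially by learnability and Lemma 11, and playing safe pairs preserves it. So halting is well defined. Let $B_{\rm halt}$ be the constant used when halting, and set it to zero after a commitment.

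Draw the outcomes of each pair in advance. By the method of types, a given table of counts $n(x,y)$ occurs under $N$ with probability at most $\exp(-\sum_xn(x)\mathrm{KL}(\hat q(x)\|q_N(x)))$. There are at most $(\tau+1)^{|\mathcal X||\mathcal Y|}$ tables. So $N$ leaves the confidence set with probability at most $1/(T(\tau+1))$, and this event contributes $O(1)$ to (1).

Otherwise, no fatal pair is played during the plan, and the final guarantee applies to $N$. If $\sigma\le\tau$ is the time spent on the plan, then uniformly in $N\in\mathcal R$,
$$\mathrm{Reg}(T;N)\le\mathbb E_N\sum_{t\le\sigma}\big(g_N(S_t)-r_N(X_t)\big)+\mathbb E_N[B_{\rm halt}]\log T+O(1).$$

**STEP 4: The limit.** Let $T\to\infty$ and $N\to M$ in $\mathcal R$. Couple the outcomes of the step moves with those of the plan under $M$. The coupling succeeds with probability $1-o(1)$.

When a purchase is made on a circuit $D$ of $M$, the transition frequencies converge in probability to $\mu_D^M(x)q_M(y|x)$, and the return time is tight. So the first sum in Step 3, divided by $L$, is asymptotically at most $(\mathrm{cost}\wedge\bar A)/(1-\eta)$. On illegal branches, this only uses the bound on the total amount.

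Suppose now that $M\notin E$ and that the branch is legal. Since $\beta/L\to1-2\eta$, with probability $1-o(1)$ we have $\mathcal B_t\subseteq P_{1-\eta}(M,\nu,O)$ at each node reached, where $\nu$ is the measure bought by the trimmed plan. With the same probability, line 3 is passed exactly when $M|_Z\in G_Z$.

As long as line 3 is passed, Lemma 11 shows that the next move is accepted and that the pairs of a step or purchase are $B_{|Z|}$-safe. So the algorithm can only halt at line 3, just after a purchase that enlarged $Z$. That purchase ended in the state where it began, so $B_{\rm halt}\le B_{|Z|-1}$.

In all other cases we use $B_{\rm halt}\le\bar B$. Since $(\mathrm{cost}\wedge\bar A)+\bar B\,\mathbf 1\{\text{illegal}\}\le\mathrm{cost}\wedge\lambda$, the function $\bar f(M)=\limsup_{T\to\infty,\,N\to M}\mathrm{Reg}(T;N)^+/\log T$ satisfies
$$\bar f(M)\le\frac{\mathbb E_M[\mathrm{cost}\wedge\lambda]}{(1-\eta)(1-2\eta)}+\bar B\,\mathbf 1\{M\in E\}+\sum_{Z\ne\emptyset}B_{|Z|-1}\mathbf 1\{M|_Z\notin G_Z\}.$$
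Therefore
$$\int\bar f\,dw\le\frac{K+\eta}{(1-\eta)(1-2\eta)}+2\eta.$$

The function $\bar f$ is bounded and upper semicontinuous. So there is a continuous $f>\bar f$ whose integral is larger by at most $\eta$. By compactness, $\mathrm{Reg}(T;\cdot)\le f\log T$ on $\mathcal R$ for all large $T$. Taking $\eta$ small concludes the proof. ∎

## Appendix D. Proof of Theorem 9

The models have the same end components. Call the maximal ones *blocks*, and call the pairs in no block *transient*. By (F3), any strategy makes at most $b$ transient plays in expectation, from any state. The *route* $\omega$ is the list of transient plays so far, with their outcomes. It determines the blocks entered and the current block, if there is one.

**STEP 1: The informed learner.** Write $N\sim_\omega M$ if the two models agree on all blocks entered along $\omega$. On this equivalence class, let $\pi(N)\propto w(N)\prod_{(x,y)\in\omega}q_N(y|x)$. Let $\gamma_M(\omega)$ be the optimal gain of $M$ restricted to the current block, or $-\infty$ if there is none.

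Monotone iteration from zero gives a solution in $[0,1]$ of
$$v_M(\omega)=\max\Big\{\gamma_M(\omega),\ \max_xQ_M(\omega,x)\Big\},\qquad Q_M(\omega,x)=\sum_{N\sim_\omega M}\pi(N)\sum_yq_N(y|x)\,v_N(\omega,x,y).\tag{4}$$
Here $x$ ranges over the transient pairs at the states of the current block, or at the current state if there is no block. Set $v=\sum_Mw(M)v_M(\emptyset)$.

Let $d_M(\omega)\ge0$ be the sum of $v_M-Q_M$ over the plays of $\omega$. Given the history and the equivalence class of $M$, the posterior is $\pi$. Hence, when $M\sim w$, the process $v_M(\omega_t)+d_M(\omega_t)$ is a martingale with mean $v$ under any strategy.

For $x$ in the current block, let $u_M(\omega,x)\ge0$ be $v_M(\omega)-\gamma_M(\omega)$ plus the Bellman gap of $x$ in the model restricted to that block. Set $u_M=0$ on transient pairs. The bias terms telescope within each stay in a block, and there are at most $b+1$ stays in expectation. Therefore
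$$Tv-\mathbb E\sum_{t\le T}r_M(X_t)=\sum_Mw(M)\mathcal L_M+O(1),\qquad\mathcal L_M=\mathbb E_M\sum_{t\le T}\big(d_M(\omega_t)+u_M(\omega_t,X_t)\big).\tag{5}$$
The *additional loss* of a strategy started at $\omega$ is $\mathcal L_M$ with $d_M(\omega)$ subtracted from each term. Over $t$ steps it is at most $C_1t$, for a constant $C_1$.

**STEP 2: Compatible sets.** A *rule* decides whether to stay in the current block forever or which transient pair to play. It may use the route and the laws of the blocks entered at $\omega$ or later. Call $G\subseteq F$ *compatible at $\omega$* if some rule always attains the maximum in (4), for every $M\in G$.

*(a) If $G$ is compatible, some strategy has additional loss at most $C_2\log T$ on $G$, with $C_2$ independent of $\omega$.* On first entering a block, explore it uniformly for $O(\log T)$ steps, which identifies its laws with error probability $1/T$. Follow the rule, and use a bias optimal policy of the block when staying. The walks to transient pairs take $O(b)$ steps in expectation.

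*(b) If $G$ is not compatible, there is $c>0$ such that every strategy has total additional loss at least $ct$ on $G$, over any large horizon $t$.* By König's lemma, there is $j$ such that no rule is correct for its first $j$ decisions. We induct on $j$.

There is a subset $G'\subseteq G$, agreeing on the current block, with two properties. First, staying is unavailable or suboptimal for some model of $G'$. Second, each transient pair is either suboptimal for some model of $G'$, or has an outcome after which $G'$ fails within $j-1$ decisions. The history up to the first transient play has the same law throughout $G'$. If that play comes after time $t/2$, the terms $u_M$ give a linear loss. If it comes earlier, the terms $d_M$ or the induction hypothesis do.

**STEP 3: The classes $F_k$.** Add the route to the state, and give $M$ the unobserved reward $-d_M-u_M$. When the route reaches length $k$, the learner must name a set $G$ compatible at $\omega$. It then enters an absorbing state with reward $-d_M(\omega)-C_1\mathbf 1\{M\notin G\}$. This defines a finite class $F_k$. Its rewards are bounded, so our results apply after rescaling.

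Following the maximizers of (4) shows that the optimal gain at a route $\omega$ is $-d_M(\omega)$. The initial gain is thus zero, and $\Gamma(T;M)$ is the expected sum of the terms $u_M$. The class is learnable: proceed as in (a), and name the set of models that agree with all the blocks explored. Write $K_k=K(w;F_k)$.

**STEP 4: Two inequalities.** Run the algorithm of Theorem 6 for $F_k$ in the original family. When it names $G$, continue with the strategy of (a). A route of length $k$ has probability at most $b/k$. By (5),
$$\limsup_T\frac{Tv-V_T}{\log T}\le K_k+\frac{C_2b}{k}.$$
In particular, Bayes-optimal strategies have $\mathcal L_M=O(\log T)$ for all $M$.

Conversely, run a Bayes-optimal strategy in $F_k$. Suppose the route reaches length $k$ with $t$ steps left. Name the set $G$ of models in which the strategy's own continuation has additional loss at most $t/\log T$. There are finitely many routes of length $k$. So by (b), $G$ is compatible when $T$ is large and $t$ exceeds a constant. For smaller $t$, name any singleton.

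The penalty $C_1t\,\mathbf 1\{M\notin G\}$ is at most $C_1\log T$ times the additional loss, up to a constant. This algorithm therefore has regret $O(\log^2T)$ on $F_k$ and is consistent. It also satisfies $\Gamma(T;M)\le\mathcal L_M$. Theorem 5 and (5) give
$$K_k\le\liminf_T\frac{Tv-V_T}{\log T}.$$
Letting $k\to\infty$ in the two inequalities proves the theorem. ∎
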